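\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ham}{ham}

\begin{document}

\begin{center}
{\LARGE\bfseries Information-Theoretic Limits of\\[3pt] Repetition-Free Online Sampling\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Entropy serves as a proxy for non-repetition in LLM decoding, because a stationary source needs time exponential in its entropy to revisit a typical block. This argument does not cover a general model that reads its own output. Even for an i.i.d.\ source, \emph{some} block repeats within about the square root of that time. We show that the recurrence law can nevertheless be enforced, for every block, on every run, and for every autoregressive model. Subtractive Online Sampling (SOS) corrects any sampler $q_t$ without lookahead or extra model calls. A block of length $\ell$ then duplicates an earlier one only at distance at least $\exp(\sum_t H(q_t)-O(\sqrt\ell\log\ell))$, where the sum runs over the block. The distortion is at most $2/\ell$ nats per token.

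We then determine the limits of repetition-free decoding. For models with fading memory, the longest text that meets a cross-entropy budget $\gamma$ and repeats no $\ell$-block has length $e^{\ell h(\gamma)+o(\ell)}$, where $h(\gamma)$ is the sequence-level maximum entropy rate. An online sampler attains this length and this entropy together. For approximate repeats, in Hamming or edit distance, the optimal exponent at vanishing distortion per token is the rate--distortion function with both marginals fixed. Under arbitrary feedback, the optimal worst-case Hamming exponent is the Shannon lower bound. Both thresholds have exponentially strong converses.
\end{abstract}

\section{Introduction}

Large language models fall into loops and near-duplicate passages \citep{holtzman}, and each repetition tends to make the next one more likely \citep{xu}. \citet{sima} proposed an information-theoretic treatment of this failure. With $p_t$ the model's conditional and $q_t$ the sampling distribution, they maximize $\sum_tH(q_t)$ under a cross-entropy budget $\gamma n$, and their algorithm EOS learns the optimal temperature online. They choose this objective because of the recurrence theorem: a stationary ergodic source of entropy rate $H$ returns to its first $\ell$-block after about $e^{\ell H}$ steps \citep{wz,ow}.

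Three gaps separate that theorem from a guarantee against repetition. First, a language model reacts to the sampled tokens and is not stationary. \citet{sima} leave feedback open and expressly claim no recurrence theorem for the general case. Second, text is repetitive when \emph{any} block recurs. For an i.i.d.\ source this happens after about $e^{\ell H_2/2}$ steps, where $H_2\le H$ is the collision entropy \citep{karlin,spa}. Temperature sampling, and EOS with it, therefore delivers at most half of the intended exponent even on a memoryless model. Third, the repeats measured in practice are approximate.

This paper closes all three gaps. The mechanism is to sample from $(q_t-\xi_t)_+$, renormalized, where $\xi_t$ is a vector of probability mass that tracks the repeats currently in progress.

The form of the guarantees matters. Our recurrence bounds hold \emph{surely}, that is, on every sequence the sampler can emit, and distortion is bounded for each sequence separately. Our converses apply to all samplers, including those that know the whole model in advance.

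\paragraph{Our contributions.}
{\bf 1.} \textit{A recurrence theorem for arbitrary models} (Theorem~\ref{thm:sure}). Under SOS, the entropy $\sum_tH(q_t)$ of each window bounds from below, up to lower-order terms, the logarithm of the distance to any earlier copy. No stationarity, mixing, drift or curvature condition is needed. The elimination lemma behind it has an exactly optimal distortion rate.

{\bf 2.} \textit{Budget, entropy and non-repetition under feedback} (Theorem~\ref{thm:budget}). Combined with a temperature controller, SOS controls all three on every window, however strongly the model reinforces its own loops.

{\bf 3.} \textit{The recurrence capacity} (Theorem~\ref{thm:capacity}). For models with fading memory, the best repeat-free exponent under the budget equals the sequence-level maximum entropy rate, and it is attained online. It follows that conditioning a model on not repeating yields sequence-level temperature sampling, up to $o(n)$ nats (Corollary~\ref{cor:gibbs}).

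{\bf 4.} \textit{Sharp thresholds for approximate repetition} (Theorems~\ref{thm:approx} and~\ref{thm:minimax}). We find the optimal exponent for each sampler with fading memory, in Hamming and edit distance, and the minimax Hamming exponent under arbitrary feedback.

\paragraph{Related work.}
Among decoding methods, Mirostat \citep{mirostat} regulates surprisal by feedback, while the Lempel--Ziv penalty \citep{ginart} and DRY \citep{dry} lower the logits of tokens that extend a match. \citet{chen} determine when truncation locks an existing loop, and show that sufficiently fast-growing penalties end it almost surely. These works do not address the optimal distance between repeats or the distortion needed to reach it.

The closest mathematical results concern combinatorics on words. \citet{beck} showed that there are binary sequences in which long equal $\ell$-blocks are $(2-o(1))^\ell$ apart, and \citet{pegden} proved game versions. \citet{rs} derive such results from a weight function of \citet{miller}, and allow an adversary to choose lists of permitted letters as the game proceeds. Our invariant, that the total weight of pending threats stays below one, is theirs. We weight the threats by the probabilities revealed online, which turns the total into a discounted Shiryaev--Roberts statistic \citep{shiryaev}. The new step is a randomized move whose likelihood ratio telescopes. It converts the existence of one good sequence into a sampler close to an arbitrary given process.

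In coding theory, \citet{elishco} showed that $\ell$-repeat-free words have full rate once $\ell$ exceeds $\log_{|\W|}n$ by a constant factor larger than one. Under local constraints their bound on $\ell$ loses a factor of two, which Remark~\ref{rem:codes} removes. For uniform words, \citet{yp} proved that near-repeats in Hamming distance can be avoided at full rate up to the Gilbert--Varshamov exponent, and left the redundancy just beyond it open. Theorem~\ref{thm:approx} shows that it is linear. Approximate waiting times of uncontrolled sources were determined by \citet{ls}; see also \citet{dk}. Our converse combines the container argument of \citet{kw}, applied to codes by \citet{btw}, with the coupling method of \citet{marton}.

Section~\ref{sec:setup} gives the protocol and Section~\ref{sec:main} the results. The longer proofs are in the appendices.

\section{Setup of the Feedback Protocol}\label{sec:setup}

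\paragraph{Conventions.}
Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $\W$ is a finite alphabet with $|\W|\ge2$. A \emph{model} $P$ assigns a next-token distribution $p_t=P(\cdot\mid w^{t-1})$ to every prefix, in an arbitrary way. The plausible sequences are $\W^n_\gamma=\{w^n:P(w^n)\ge e^{-\gamma n}\}$, where $\gamma>0$.

\paragraph{The online protocol.}
At step $t$ a sampler sees $w^{t-1}$ and $p_1,\dots,p_t$. It chooses a distribution $q_t$ on the support of $p_t$ and draws $w_t\sim q_t$. It cannot query other prefixes or retract a token. The output law is $Q(w^n)=\prod_tq_t(w_t)$.

We will correct a \emph{base sampler} $Q$ to a sampler $\tilde Q$. In that case $q_t$ denotes the base distribution on the history that $\tilde Q$ actually produced. A \emph{window} $I$ is a finite interval of positive integers, $w_I$ is the block on it, and $I-d$ is its shift by the lag $d\ge1$. We write
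\begin{align*}
S_I&=-\sum_{t\in I}\log q_t(w_t), & H_I&=\sum_{t\in I}H(q_t),\\
C_I&=-\sum_{t\in I}\log p_t(w_t), & \CE_I&=-\sum_{t\in I}\sum_wq_t(w)\log p_t(w).
\end{align*}
Statements about the budget use the following floor.

\begin{assumption}[Bounded $p_t$]\label{as:rho}
Every nonzero $p_t(w)$ is at least $\rho>0$. We put $L=\log(1/\rho)$ and decrease $\rho$ if needed so that $L\ge\max\{\gamma,\log|\W|\}$.
\end{assumption}

Results that are sharp for an individual model use the next condition.

\begin{definition}[Fading memory]\label{def:fading}
A model or sampler $Q$ has \emph{fading memory} if its conditionals are positive and there are numbers $v_j$ with $b=\sum_{j\ge0}v_j<\infty$ such that
\[
|\log Q(w\mid xu)-\log Q(w\mid x'u)|\le v_{|u|}
\]
for all tokens $w$ and all strings $x,x',u$, possibly empty.
\end{definition}

Positive Markov chains of any order have fading memory, and sampling at a fixed temperature preserves the property. If $Q_\ell$ is the law of the first $\ell$ tokens, then taking $x'$ empty gives
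\begin{equation}\label{eq:qb}
e^{-b}\le Q(u\mid x)/Q_\ell(u)\le e^b\qquad\text{for all $x$ and all }u\in\W^\ell.
\end{equation}

\begin{definition}[Repeat-free sets]
$F_{n,\ell}$ is the set of $w^n$ whose $n-\ell+1$ blocks of length $\ell$ are distinct. Let $\dist$ be the Hamming distance $\ham$ or the edit distance. Then $F^\tau_{n,\ell}$ is the set of $w^n$ with $\dist(w_I,w_J)>\tau\ell$ for all disjoint windows $I,J$ of length $\ell$.
\end{definition}

The exponent of a Hamming ball of relative radius $\tau\in[0,1-1/|\W|]$ is
\[
V(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)+\tau\log(|\W|-1).
\]

\section{Main Results}\label{sec:main}

We begin with a general device for excluding predictable windows. We then apply it to repetition, add the budget, and prove matching converses.

\subsection{Warm-Up: Eliminating Predictable Windows}

A repeated block is predicted well by a rule that copies the past. More generally, a \emph{forecaster} $j$ started at time $s$ outputs, for each $t\ge s$, a nonnegative vector $m^j_{s,t}$ on $\W$ of total mass at most one. It may use everything known before $w_t$ is drawn. Its gain over the base sampler is
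\[
\Gamma^j[s,t]=\prod_{i=s}^t\frac{m^j_{s,i}(w_i)}{q_i(w_i)},\qquad \Gamma^j[s,s-1]=1.
\]
Fix countably many forecasters with weights $\pi_j>0$, $\sum_j\pi_j\le1$, and fix $\eps\in(0,1)$. Define
\begin{equation}\label{eq:rule}
\xi_t(w)=\sum_j\sum_{s=1}^t\pi_j\,\eps(1-\eps)^{t-s}\,\Gamma^j[s,t-1]\,m^j_{s,t}(w),
\qquad
\tilde q_t(w)\propto\big(q_t(w)-\xi_t(w)\big)_+ .
\end{equation}

\begin{lemma}[Elimination]\label{lem:elim}
For every model and base sampler, rule \eqref{eq:rule} is well defined at every step, and:
\begin{enumerate}
\item[(i)] $\tilde Q(w^n)\le(1-\eps)^{-n}Q(w^n)$ for all $n$ and $w^n$.
\item[(ii)] Surely, $\pi_j\,\eps(1-\eps)^{t-s}\,\Gamma^j[s,t]<1$ for all $j$ and all $s\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_0=0$ and $x_t=\sum_j\sum_{s\le t}\pi_j\eps(1-\eps)^{t-s}\Gamma^j[s,t]$, so that $x_t=\xi_t(w_t)/q_t(w_t)$. Suppose $x_{t-1}<1$. Separating the terms with $s=t$ gives $\sum_w\xi_t(w)\le\eps+(1-\eps)x_{t-1}$. The normalizer in \eqref{eq:rule} is therefore at least
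\[
1-\sum_w\xi_t(w)\ \ge\ (1-\eps)(1-x_{t-1})\ >\ 0.
\]
Every token that can be drawn has $q_t(w_t)>\xi_t(w_t)$, so $x_t<1$. This proves (ii) by induction. Moreover,
\[
\frac{\tilde q_t(w_t)}{q_t(w_t)}\le\frac{1-x_t}{(1-\eps)(1-x_{t-1})}.
\]
The product over $t\le n$ telescopes to (i).
\end{proof}

\begin{remark}[The distortion rate is optimal]
Let $Q$ be uniform. Let one forecaster, of weight one, predict a fixed word $u$ of length $\ell\ge2$ that has no self-overlap. Let $\eps$ be the least positive root of $\eps(1-\eps)^{\ell-1}=|\W|^{-\ell}$. By (ii), $u$ never appears. Words avoiding $u$ have generating function $1/(1-|\W|z+z^\ell)$ \citep{go}, so their total $Q$-probability is $(1-\eps)^{n+o(n)}$. Hence no law supported on them improves the rate in (i), even in relative entropy and with full knowledge of the model.
\end{remark}

\subsection{Subtractive Online Sampling}

SOS uses three kinds of forecaster, none of which depends on the starting time.
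\begin{itemize}
\item For each lag $d\ge1$, the \emph{copy} forecaster gives mass $1-\tau$ to $w_{t-d}$ and $\tau/(|\W|-1)$ to every other token. It outputs zero when $t\le d$. Its weight is $\pi_d=1/(4d(1+\log d)^2)$.
\item The \emph{cold} forecaster is the distribution proportional to $q_t^{1+\sqrt\eps}$, with weight $1/4$.
\item The \emph{hot} forecaster is the distribution proportional to $q_tp_t^{-\sqrt\eps}$, with weight $1/4$.
\end{itemize}
Comparison with an integral gives $\sum_d\pi_d\le1/2$. Step $t$ takes $O(t+|\W|)$ arithmetic operations.

\begin{algorithm}[H]
\caption{Subtractive Online Sampling (SOS)}\label{alg:sos}
\begin{algorithmic}[1]
\Require base sampler; $\eps\in(0,1/2]$; tolerance $\tau\in[0,1-1/|\W|]$; all $z_j$ start at $0$
\For{$t=1,2,\dots$}
\State observe $p_t$ and compute $q_t$; let $j$ range over $\{\text{cold},\text{hot},1,\dots,t-1\}$
\State $z_j\gets(1-\eps)z_j+\eps\pi_j$ for each $j$
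\State emit $w_t$ with probability proportional to $\big(q_t(w)-\sum_jz_jm^j_t(w)\big)_+$
\State $z_j\gets z_j\,m^j_t(w_t)/q_t(w_t)$ for each $j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sure recurrence]\label{thm:sure}
Run SOS with any model and any base sampler. Then $\tilde Q(w^n)\le e^{2\eps n}Q(w^n)$ for all $n$ and $w^n$. Put
\[
A=\log(4/\eps),\qquad \Delta_\ell(\sigma)=A/\sqrt\eps+(2+\sigma^2/2)\sqrt\eps\,\ell .
\]
Surely, every window $I$, of any length $\ell$, has the following properties.
\begin{enumerate}
\item[(i)] If $\ham(w_I,w_{I-d})\le\tau\ell$, then
$\ \log d+2\log(1+\log d)\ge S_I-\ell V(\tau)-A-2\eps\ell$.
\item[(ii)] $S_I\ge H_I-\Delta_\ell(1+\log|\W|)$.
\item[(iii)] Under Assumption~\ref{as:rho}, $C_I\le\CE_I+\Delta_\ell(L)$.
\end{enumerate}
In particular, if $\eps=1/\ell$, every repeat as in (i) satisfies
\begin{equation}\label{eq:headline}
\log d\ \ge\ \sum_{t\in I}H(q_t)-\ell V(\tau)-O(\sqrt\ell\log\ell),
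\end{equation}
with a constant that depends only on $|\W|$.
\end{theorem}

The proof is in Appendix~\ref{app:sure}. For exact repeats $V(0)=0$, and \eqref{eq:headline} is the recurrence bound that motivates entropy maximization. Part (i) takes the place of Kac's lemma, and parts (ii) and (iii) take the place of the asymptotic equipartition property.

\begin{remark}[Constrained codes]\label{rem:codes}
Let $Q$ be the maximum-entropy chain of an irreducible constrained system of capacity $c>0$. Then $S_I=c|I|+O(1)$ on every window. Taking $\tau=0$ and $\eps=1/\ell$ shows that $e^{cn-o(n)}$ constrained words lie in $F_{n,\ell}$ whenever $\ell\ge(1+\eta)(\log n)/c$, for fixed $\eta>0$. The result of \citet{elishco} requires twice this length.
\end{remark}

\subsection{The Budget under Arbitrary Feedback}

Theorem~\ref{thm:sure} says nothing about a window on which the base sampler has no entropy, as happens inside a reinforced loop. The temperature must supply that entropy. With sums over the support of $p_t$, let
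\[
q_t^\lambda\propto p_t^\lambda,\qquad
\varphi_t(\lambda)=\lambda\gamma+\log\sum_wp_t(w)^\lambda,\qquad
g_t(\lambda)=\varphi_t'(\lambda)=\gamma+\sum_wq_t^\lambda(w)\log p_t(w).
\]
As base sampler we use projected dual descent \citep{zink,blm}, with a parameter $\delta\in(0,1/2]$:
\begin{equation}\label{eq:dual}
q_t=q_t^{\lambda_t},\qquad\lambda_1=0,\qquad
\lambda_{t+1}=\mathrm{clip}_{[0,1/\delta]}\big(\lambda_t-\delta g_t(\lambda_t)\big).
\end{equation}
For a window $J$, let $\OPT_J$ be the offline optimum of \citet{sima} on the realized conditionals $(p_t)_{t\in J}$. This is the largest total entropy of distributions whose total cross-entropy against them is at most $\gamma|J|$. Call $J$ \emph{feasible} if such distributions exist.

\begin{theorem}[Guarantee on every window]\label{thm:budget}
Let the model satisfy Assumption~\ref{as:rho}, and run SOS on \eqref{eq:dual} with $\eps=\delta^2$ and $\tau=0$. For every $m$ there is $K=K(m,\rho)$ such that the following holds surely. Let $I$ be a window partitioned into feasible windows $J$ of length at most $m$. Put $H^*=\sum_J\OPT_J$ and $\Delta=K(\delta|I|+\delta^{-3})$. Then:
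\begin{enumerate}
\item[(i)] \emph{(Plausibility.)} $C_I\le\gamma|I|+\Delta$.
\item[(ii)] \emph{(Entropy.)} If $I=[1,n]$, then $\tilde Q(w^n)\le e^{-H^*+\Delta}$.
\item[(iii)] \emph{(Recurrence.)} If $w_I=w_{I-d}$, then $d\ge e^{H^*-\Delta}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:budget}. The sampler needs neither $m$ nor the horizon. For windows of length $\ell$, the choice $\delta=\ell^{-1/4}$ gives $\Delta=O(\ell^{3/4})$. The comparator spends the budget locally, since an allocation over the whole horizon may leave some windows with almost no entropy.

\begin{remark}[Adversarial reinforcement]
Suppose each $p_t$ is a permutation of a fixed positive $p$, chosen by an adversary that reads the output. Let $h$ be the largest entropy of a distribution with cross-entropy at most $\gamma$ against $p$, and suppose $h>0$. Theorem~\ref{thm:budget} gives the recurrence exponent $h$. By the next theorem, this is optimal even when the adversary never permutes.
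\end{remark}

\subsection{Asymptotic Optimality: the Recurrence Capacity}

Let $P$ have fading memory, which implies Assumption~\ref{as:rho}. For $\lambda\ge0$ put $Z_\ell(\lambda)=\sum_uP_\ell(u)^\lambda$. By \eqref{eq:qb}, $\log Z_\ell(\lambda)$ is additive in $\ell$ up to an error $\lambda b$. Fekete's lemma then gives a function $\psi$ with
\begin{equation}\label{eq:pressure}
|\log Z_\ell(\lambda)-\ell\psi(\lambda)|\le\lambda b\qquad\text{for all }\ell .
\end{equation}
Define
\[
h(\gamma)=\inf_{\lambda\ge0}\{\lambda\gamma+\psi(\lambda)\},\qquad \gamma_{\min}=\inf\{\gamma:h(\gamma)>0\}.
\]
The function $h$ is concave and nondecreasing, is continuous above $\gamma_{\min}$, and equals $\log|\W|$ for large $\gamma$. A law on $\W^n$ with cross-entropy at most $\gamma n$ has entropy at most $\lambda\gamma n+\log Z_n(\lambda)$. Thus $h(\gamma)$ bounds the entropy rate of every feasible sampler, including one that accounts for each token's effect on later conditionals.

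\begin{theorem}[Recurrence capacity]\label{thm:capacity}
Let $P$ have fading memory and let $\gamma>\gamma_{\min}$. Then
\[
\lim_{\ell\to\infty}\frac1\ell\log\max\{n:F_{n,\ell}\cap\W_\gamma^n\ne\emptyset\}=h(\gamma).
\]
Moreover, for every $\zeta>0$ there are an online sampler $\tilde Q$ and a constant $K$ such that surely:
\begin{enumerate}
\item[(i)] $w^n\in\W^n_\gamma$ for all $n\ge K$.
\item[(ii)] $\tilde Q(w^n)\le e^{-(h(\gamma)-\zeta)n+K}$ for all $n$.
\item[(iii)] $w_I=w_{I-d}$ implies $d\ge e^{(h(\gamma)-\zeta)|I|-K}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. One sampler is thus exactly feasible, nearly optimal in entropy, and nearly optimal in recurrence at all large block lengths. The theorem also derives temperature directly from the requirement of not repeating.

\begin{corollary}[Conditioning on non-repetition]\label{cor:gibbs}
Let $P$ have fading memory. Let $\lambda\in(0,1)$ and $\gamma$ satisfy $a:=h(\gamma)=\lambda\gamma+\psi(\lambda)\in(0,\log|\W|)$. If $\ell\to\infty$ and $(\log n)/\ell\to a$, then $P(F_{n,\ell})=e^{-(\gamma-a)n+o(n)}$ and, uniformly in $w^n$,
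\[
P(w^n\mid F_{n,\ell})\le e^{o(n)}\,P(w^n)^\lambda/Z_n(\lambda).
\]
In particular, the relative entropy of the conditioned model from $P^\lambda/Z_n(\lambda)$ is $o(n)$.
\end{corollary}

\subsection{Approximate Repetition}

For a base sampler $Q$ with fading memory and $\tau>0$, define
\begin{equation}\label{eq:E}
E_\ell(\tau)=\frac1\ell\min\big\{I(X;Y):X\sim Q_\ell,\ Y\sim Q_\ell,\ \E\dist(X,Y)\le\tau\ell\big\},
\qquad E(\tau)=\lim_{\ell\to\infty}E_\ell(\tau).
\end{equation}
The limit exists by Lemma~\ref{lem:limit}. This is the rate--distortion function under perfect realism, where the reconstruction must have the law of the source \citep{sly,bm}. For i.i.d.\ $Q$ and Hamming distance, convexity and $I(X;Y)\ge\sum_iI(X_i;Y_i)$ give $E=E_1$. For uniform $Q$, Fano's inequality and the symmetric channel then give $E(\tau)=\log|\W|-V(\tau)$.

\begin{theorem}[Sharp threshold]\label{thm:approx}
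Let $\dist$ be Hamming or edit distance. There is one weighted family of forecasters, depending only on $\W$ and $\dist$, with the following property. Let $Q$ have fading memory, let $\tau>0$, and let $\ell\to\infty$ with $(\log n)/\ell\to a>0$.
\begin{enumerate}
\item[(i)] If $a<E(\tau)$, then for large $\ell$ rule \eqref{eq:rule} with $\eps=1/\ell$ surely outputs a sequence in $F^\tau_{n,\ell}$, and $\tilde Q(w^n)\le e^{2n/\ell}Q(w^n)$.
\item[(ii)] If $a>E(\tau)$, then $Q(F^\tau_{n,\ell})\le e^{-cn}$ for some $c>0$ and all large $\ell$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. In case (ii), data processing gives
\[
Q'(F^\tau_{n,\ell})\le\frac{D(Q'\|Q_n)+\log2}{cn}
\]
for every law $Q'$ on $\W^n$. So every sampler with distortion $o(n)$ produces an approximate repeat with probability tending to one.

For a memoryless model with optimal tempered law $q^{\lambda^*}$, the entropy loss of a feasible $Q'$ is at least $D(Q'\|(q^{\lambda^*})^{\otimes n})$. In that setting the converse applies to every asymptotically entropy-optimal decoder.

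\begin{remark}[Control can beat the typical waiting time]
For an i.i.d.\ source $q$ and Hamming distance, a typical block has waiting-time exponent
\[
\min\{I(X;Y)+D(P_Y\|q):X\sim q,\ \Pr(X\ne Y)\le\tau\}
\]
\citep{dk}. Adding the constraint $P_Y=q$ gives $E(\tau)$. For biased binary $q$ and $0<\tau<2q(0)q(1)$, the unique minimizer has $\Pr(y\mid x)\propto q(y)e^{-s\mathbf 1[x\ne y]}$ with $0<s<\infty$, and its output law is not $q$. Hence $E(\tau)$ is strictly larger. At vanishing cost per token, the worst block of the corrected sampler has a larger exponent than a typical block of the base sampler.
\end{remark}

Without fading memory, a model can produce noisy copies of its own past. The next theorem shows that \eqref{eq:headline} is then the best possible guarantee.

\begin{theorem}[Minimax threshold under arbitrary feedback]\label{thm:minimax}
Let $\dist=\ham$, $0<\tau<1-1/|\W|$ and $V(\tau)<h<\log|\W|$. Let $\mathcal Q_\ell$ be the class of base samplers that surely have $H_I\ge h\ell$ on every window of length $\ell$. Let $\ell\to\infty$ with $(\log n)/\ell\to a>0$.
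\begin{enumerate}
\item[(i)] If $a<h-V(\tau)$, then for large $\ell$ and every $Q\in\mathcal Q_\ell$, SOS with $\eps=1/\ell$ surely outputs a sequence in $F^\tau_{n,\ell}$.
\item[(ii)] If $a>h-V(\tau)$, there is $c>0$ such that for large $\ell$ some $Q\in\mathcal Q_\ell$ has $Q(F^\tau_{n,\ell})\le e^{-cn}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}.

\section{Concluding Remarks}

Entropy is the right measure of how long a plausible text can avoid exact repeats, but sampling at the entropy-optimal temperature does not reach that length. Subtracting the mass of pending repeats does, and the correction works under arbitrary feedback. For approximate repeats, a rate--distortion function takes the place of entropy.

The samplers of Theorems~\ref{thm:sure}, \ref{thm:budget} and~\ref{thm:minimax} are explicit and inexpensive. The other two constructions are information-theoretic. The learning phase in Theorem~\ref{thm:capacity} is exponential in an effective memory length, and we make no efficiency claim for the family in Theorem~\ref{thm:approx}. We have not run experiments. Natural next questions are efficient forecasters for edit distance and the exact cost of avoiding approximate repeats above $E(\tau)$.

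\appendix

\section{Basic Facts}\label{app:facts}

In this appendix $Q$ has fading memory. We use three properties of $\dist$: it is a metric, it is at most $\ham$, and it is subadditive under concatenation. The first lemma is a transport inequality of Marton's type.

\begin{lemma}[Transport]\label{lem:transport}
Every law $\mu$ on $\W^\ell$ has a coupling $(X,Y)$ with $Q_\ell$ such that
\[
\E\ham(X,Y)\le e^b\sqrt{\ell D(\mu\|Q_\ell)/2}.
\]
\end{lemma}

\begin{proof}
At each step, couple $\mu(\cdot\mid X^{t-1})$ and $Q(\cdot\mid Y^{t-1})$ maximally. Let $\alpha_t$ be the total variation distance between $\mu(\cdot\mid X^{t-1})$ and $Q(\cdot\mid X^{t-1})$. Let $j_t$ count the agreements since the last disagreement before $t$, with $j_t=\infty$ if there was none. Put $v_\infty=0$. By Definition~\ref{def:fading}, the conditional probability of $X_t\ne Y_t$ is at most $\alpha_t+1-e^{-v_{j_t}}$.

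Set $U(j)=e^b(1-\exp(-\sum_{i\ge j}v_i))$ and $U(\infty)=0$. Then $1+U(0)=e^b$, $0\le U(j)<e^b$, and
\[
U(j)=(1-e^{-v_j})e^b+e^{-v_j}U(j+1).
\]
It follows that
\[
\E\big[\mathbf 1[X_t\ne Y_t]+U(j_{t+1})\mid X^{t-1},Y^{t-1}\big]\le U(j_t)+e^b\alpha_t.
\]
Summing over $t$ gives $\E\ham(X,Y)\le e^b\sum_t\E\alpha_t$. Pinsker's inequality, Cauchy--Schwarz and the chain rule bound the last sum by $\sqrt{\ell D(\mu\|Q_\ell)/2}$.
\end{proof}

\paragraph{Product couplings.}
Fix $k$ and $\tau$, and write $\ell=jk+i$ with $0\le i<k$. Let $\Pi_{k,\tau}$ be the law on $\W^\ell\times\W^\ell$ formed from $j$ independent copies of a coupling attaining $E_k(\tau)$, followed by an independent identity coupling of $Q_i$. Both marginals equal $\mu_k=Q_k^{\otimes j}\otimes Q_i$. By \eqref{eq:qb},
\begin{equation}\label{eq:muk}
D(\mu_k\|Q_\ell)\le b\ell/k.
\end{equation}

\begin{lemma}\label{lem:limit}
The limit in \eqref{eq:E} exists for $\tau>0$, and $E$ is continuous on $(0,\infty)$.
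\end{lemma}

\begin{proof}
Each $E_\ell$ is convex with values in $[0,\log|\W|]$. Hence $\bar E=\limsup_\ell E_\ell$ is convex, and so continuous on $(0,\infty)$. Draw a pair from $\Pi_{k,\tau}$. Pass its coordinates independently through the channel from $\mu_k$ to $Q_\ell$ given by Lemma~\ref{lem:transport}. Mutual information does not increase, and by \eqref{eq:muk} the expected distance increases by at most $\ell e^b\sqrt{2b/k}$. Thus $\bar E(\tau+e^b\sqrt{2b/k})\le E_k(\tau)$. Letting $k\to\infty$ gives $\bar E(\tau)\le\liminf_kE_k(\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sure}}\label{app:sure}

Unrolling the updates of $z_j$ shows that Algorithm~\ref{alg:sos} implements \eqref{eq:rule}. Since $(1-\eps)^{-1}\le e^{2\eps}$, Lemma~\ref{lem:elim} gives the distortion bound. It also gives, for every window $I$ of length $\ell$,
\begin{equation}\label{eq:gain}
\log\Gamma^j[I]\le\log\frac1{\eps\pi_j}+2\eps\ell.
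\end{equation}

(i) Suppose there are $i\le\tau\ell$ mismatches. The copy forecaster at lag $d$ assigns $w_I$ the probability
\[
(1-\tau)^{\ell-i}\Big(\frac{\tau}{|\W|-1}\Big)^i\ge e^{-\ell V(\tau)},
\]
where we used $\tau/(|\W|-1)\le1-\tau$. Its log-gain is therefore at least $S_I-\ell V(\tau)$. Now apply \eqref{eq:gain}.

(ii) Put $\theta=\sqrt\eps$ and $\sigma=1+\log|\W|$. Let $X=-\log q_t(w)$ with $w\sim q_t$. The function $\log^2$ is concave on $[e,\infty)$, so $\E X^2\le\E\log^2(e/q_t(w))\le\sigma^2$. Since $X\ge0$,
\[
\E e^{-\theta X}\le1-\theta H(q_t)+\theta^2\sigma^2/2\le\exp\big(-\theta H(q_t)+\theta^2\sigma^2/2\big).
\]
The cold forecaster has one-step gain $q_t(w_t)^\theta/\E e^{-\theta X}$. Its log-gain on $I$ is thus at least $\theta(H_I-S_I)-\theta^2\sigma^2\ell/2$. By \eqref{eq:gain} it is at most $A+2\theta^2\ell$. Dividing by $\theta$ gives (ii).

(iii) Let $Y=-\log p_t(w)\in[0,L]$ with $w\sim q_t$. Hoeffding's lemma gives $\log\E e^{\theta Y}\le\theta\E Y+\theta^2L^2/8$. The hot forecaster therefore has log-gain at least $\theta(C_I-\CE_I)-\theta^2L^2\ell/8$, and \eqref{eq:gain} gives (iii).

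Finally, \eqref{eq:headline} is trivial if $\log d\ge\ell\log|\W|$. Otherwise $\log(1+\log d)=O(\log\ell)$, and it follows from (i) and (ii). \qed

\section{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

Steps 1 and 2 hold for every sequence of conditionals, so feedback does not affect them.

\textbf{Step 1: two bounds for the controller.}
We have $|g_t|\le L$. For $\mu\in[0,1/\delta]$, clipping does not increase the distance to $\mu$, so
\[
(\lambda_{t+1}-\mu)^2\le(\lambda_t-\mu)^2-2\delta g_t(\lambda_t)(\lambda_t-\mu)+\delta^2L^2.
\]
Summing over $I$ yields
\[
\sum_{t\in I}g_t(\lambda_t)(\lambda_t-\mu)\le\tfrac12\delta^{-3}+\tfrac12\delta L^2|I|.
\]
Weak duality gives $\sum_{t\in J}\varphi_t(\lambda)\ge\OPT_J$ for every $\lambda\ge0$. Apply this with the first multiplier of each $J$. Each $\varphi_t$ is $L$-Lipschitz, and $\lambda_t$ moves by at most $\delta Lm$ within $J$. Hence
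\[
\sum_{t\in I}\varphi_t(\lambda_t)\ge H^*-\delta L^2m|I|.
\]

\textbf{Step 2: entropy and cross-entropy.}
Since $H(q^\lambda_t)=\varphi_t(\lambda)-\lambda g_t(\lambda)$, the two bounds combine to
\[
H_I+\mu\,(\gamma|I|-\CE_I)\ge H^*-\Delta_0,\qquad
\Delta_0=\tfrac12\delta^{-3}+(m+\tfrac12)\delta L^2|I|.
\]
Taking $\mu=0$ gives $H_I\ge H^*-\Delta_0$. Taking $\mu=1/\delta$, and using $H^*\ge0$ and $H_I\le L|I|$, gives $\CE_I\le\gamma|I|+\delta(L|I|+\Delta_0)$.

\textbf{Step 3: the emitted tokens.}
Apply Theorem~\ref{thm:sure} with $\eps=\delta^2$. Its terms $A$, $2\eps|I|$ and $\Delta_{|I|}$ are all $O(\delta|I|+\delta^{-3})$, with constants depending only on $L$. Part (iii) of that theorem gives claim (i). Part (ii) and the distortion bound give claim (ii).

For claim (iii) we may assume $\log d\le L|I|$, because $H^*\le L|I|$. Then
\[
\log(1+\log d)\le\delta(1+L|I|)+\log(1/\delta),
\]
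and parts (i) and (ii) of Theorem~\ref{thm:sure} finish the proof. \qed

\section{Proofs of Theorem~\ref{thm:capacity} and Corollary~\ref{cor:gibbs}}\label{app:capacity}

\paragraph{The converse.}
Let $w^n\in F_{n,\ell}\cap\W^n_\gamma$ with $n\ge\ell^2$. Let $I_1,\dots,I_N$ be its windows of length $\ell$, where $N=n-\ell+1$. Each position lies in at most $\ell$ of them, so the average of the $C_{I_i}$ is at most $\gamma\ell n/N\le\gamma(\ell+1)$. The blocks are distinct, so \eqref{eq:qb} and Jensen's inequality give
\[
Z_\ell(\lambda)\ge\sum_{i=1}^Ne^{-\lambda(C_{I_i}+b)}\ge Ne^{-\lambda(\gamma(\ell+1)+b)}.
\]
By \eqref{eq:pressure}, for every $\lambda\ge0$,
\begin{equation}\label{eq:converse}
\log(n-\ell+1)\le\ell\big(\lambda\gamma+\psi(\lambda)\big)+\lambda(2b+\gamma).
\end{equation}
Divide by $\ell$, let $\ell\to\infty$, and take the infimum over $\lambda$. This bounds the upper limit by $h(\gamma)$.

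\paragraph{Learning a surrogate.}
We may assume $\zeta<h(\gamma)$. Choose $\eta>0$ with $h(\gamma-4\eta)\ge h(\gamma)-\zeta/2$, and then $k$ with $2b/k+v_k\le\eta$. The sampler first emits all strings of $\W^k$ one after another, and records the conditional revealed after each. This takes $k|\W|^k$ steps. The records define a Markov model $P'$ of order $k$. On every later history, its log-conditionals are within $v_k$ of those of $P$.

\paragraph{Sampling by blocks.}
From then on, treat each $u\in\W^k$ as one symbol, with probability $P'(u\mid x)$ after history $x$. The sampler can compute these probabilities itself, and they are at least $\rho^k$. Give each symbol the budget $k(\gamma-3\eta)$. By \eqref{eq:qb} and \eqref{eq:pressure},
\[
\log\sum_{u\in\W^k}P'(u\mid x)^\lambda\ge k\psi(\lambda)-\lambda(2b+kv_k)\ge k\psi(\lambda)-\lambda k\eta .
\]
The simplex is compact, so by the minimax theorem the one-round offline optimum equals its dual value. By the last display, this value is at least $kh(\gamma-4\eta)>0$. In particular, every round is feasible.

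Run the sampler of Theorem~\ref{thm:budget} on these symbols, with one change. The copy forecaster $d$ now refers to a lag of $d$ \emph{tokens}: it predicts the unique next symbol that satisfies $w_i=w_{i-d}$ at each of its $k$ positions. The proofs of Theorems~\ref{thm:sure} and~\ref{thm:budget} apply unchanged. Each symbol can be drawn token by token from its conditionals, so this is an online sampler.

Take $m=1$, and choose $\delta$ so that the constant $K$ of Theorem~\ref{thm:budget} satisfies $K\delta\le\min\{\eta,\zeta/2\}$. For windows made of whole symbols, that theorem gives claims (ii) and (iii). It also gives
\[
C_I\le(\gamma-3\eta+\eta+v_k)|I|+O(1)\le(\gamma-\eta)|I|+O(1),
\]
where $v_k$ pays for passing from $P'$ back to $P$.

Any window becomes such a window after trimming at most $k|\W|^k+2k$ tokens, each of cost at most $L$. So the three bounds hold for all windows with a larger constant, and the margin $\eta n$ gives (i). Finally, for large $\ell$ and $n=\lfloor e^{(h(\gamma)-\zeta)\ell-K}\rfloor$, the output lies in $F_{n,\ell}\cap\W^n_\gamma$. This bounds the lower limit and proves the theorem. \qed

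\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
For $w^n\in F_{n,\ell}$, apply \eqref{eq:converse} with $\gamma$ replaced by $\gamma'=-\frac1n\log P(w^n)\le L$. It gives $a-o(1)\le\lambda\gamma'+\psi(\lambda)$, so $\gamma'\ge\gamma-o(1)$ uniformly. By \eqref{eq:pressure},
\begin{equation}\label{eq:pointwise}
P(w^n)\le e^{-(1-\lambda)\gamma n+o(n)}P(w^n)^\lambda=e^{-(\gamma-a)n+o(n)}\,\frac{P(w^n)^\lambda}{Z_n(\lambda)}.
\end{equation}
Summing over $F_{n,\ell}$ gives the upper bound on $P(F_{n,\ell})$.

For $\eta>0$ we have $h(\gamma+\eta)>a$, because $h$ is concave and eventually equals $\log|\W|>a$. Use Theorem~\ref{thm:capacity} at budget $\gamma+\eta$ with $\zeta<h(\gamma+\eta)-a$. For large $\ell$, the support of its sampler has at least $e^{an}$ points and lies in $F_{n,\ell}\cap\W^n_{\gamma+\eta}$. Hence $P(F_{n,\ell})\ge e^{-(\gamma+\eta-a)n}$. Since $\eta$ is arbitrary, this determines the exponent of $P(F_{n,\ell})$. Dividing \eqref{eq:pointwise} by $P(F_{n,\ell})$ completes the proof.
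\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Write $B_\tau(y)=\{x\in\W^\ell:\dist(x,y)\le\tau\ell\}$. Call a set $T\subseteq\W^\ell$ \emph{$(Q,\tau,r,\delta)$-sparse} if
\[
Q_\ell(T^c)\le e^{-\delta\ell}\qquad\text{and}\qquad Q_\ell(B_\tau(y)\cap T)\le e^{-r\ell}\quad\text{for all }y\in T.
\]
The proof rests on a dichotomy. For $r<E(\tau)$ sparse sets exist. For $r>E(\tau)$, every set that is not exponentially small contains a point with a heavy neighborhood inside the set.

\begin{lemma}[Expurgation]\label{lem:sparse}
If $r<E(\tau)$, there is $\delta>0$ such that a $(Q,\tau,r,\delta)$-sparse set exists for all large $\ell$.
\end{lemma}

\begin{proof}
By continuity, choose $\delta>0$ with $E(\tau+e^b\sqrt{2\delta})>r+\delta$. Build a network on two copies of $\W^\ell$. The source feeds each $x$ in the first copy with capacity $Q_\ell(x)$. Each $y$ in the second copy feeds the sink with capacity $Q_\ell(y)$. Whenever $x\in B_\tau(y)$, there is an arc $x\to y$ of capacity $e^{r\ell}Q_\ell(x)Q_\ell(y)$.

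Suppose some flow has value at least $e^{-\delta\ell}$. Normalizing it gives a law of $(X,Y)$ with $\dist(X,Y)\le\tau\ell$. This law is at most $e^{(r+\delta)\ell}Q_\ell\otimes Q_\ell$, so $I(X;Y)\le(r+\delta)\ell$. Its marginals are at most $e^{\delta\ell}Q_\ell$, so each has relative entropy at most $\delta\ell$ from $Q_\ell$. Move the two coordinates independently to $Q_\ell$ by Lemma~\ref{lem:transport}. This gives $E_\ell(\tau+e^b\sqrt{2\delta})\le r+\delta$, which is false for large $\ell$.

By the max-flow min-cut theorem, some cut has capacity below $e^{-\delta\ell}$. Let $U$ consist of the strings whose source arc and sink arc are both uncut. Every middle arc between two strings of $U$ must be cut, so
\[
Q_\ell(U^c)+e^{r\ell}\sum_{y\in U}Q_\ell(y)\,Q_\ell(B_\tau(y)\cap U)<e^{-\delta\ell}.
\]
Take $T=\{y\in U:Q_\ell(B_\tau(y)\cap U)\le e^{-r\ell}\}$. The second term on the left is at least $Q_\ell(U\setminus T)$, so $T$ is sparse.
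\end{proof}

\begin{lemma}[Supersaturation]\label{lem:dense}
If $r>E(\tau)$, there is $\delta>0$ such that, for large $\ell$, every $G\subseteq\W^\ell$ with $Q_\ell(G)\ge e^{-\delta\ell}$ contains some $x$ with $Q_\ell(B_\tau(x)\cap G)\ge e^{-r\ell}$.
\end{lemma}

\begin{proof}
Choose $\tau'\in(0,\tau)$ and $r'$ with $E(\tau')<r'<r$, and put $\eta=(\tau-\tau')/3$. Choose $k$ large and $\delta\in(0,r-r')$ small so that
\[
E_k(\tau')<r'\qquad\text{and}\qquad e^b\big(\sqrt{b/(2k)}+\sqrt{\delta/2}\big)\le\eta/4.
\]
Draw $(X,Y)$ from $\Pi=\Pi_{k,\tau'}$. Apply the law of large numbers to the distances and information densities of its independent pieces. For large $\ell$, the event
\[
\mathcal E=\big\{\dist(X,Y)\le(\tau'+\eta)\ell,\quad \Pi(X,Y)\le e^{r'\ell}\mu_k(X)\mu_k(Y)\big\}
\]
has probability at least $3/4$.

Let $\nu=Q_\ell(\cdot\mid G)$, so that $D(\nu\|Q_\ell)\le\delta\ell$. Compose the couplings of $\mu_k$ and of $\nu$ with $Q_\ell$ from Lemma~\ref{lem:transport}. By \eqref{eq:muk}, this gives a channel from $\mu_k$ to $\nu$ that changes at most $\eta\ell/4$ positions on average. Apply it independently to $X$ and $Y$, obtaining $X'$ and $Y'$.

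By Markov's inequality, with probability at least $1/4$ the event $\mathcal E$ holds and neither coordinate changes in more than $\eta\ell$ positions. In that case $\dist(X',Y')\le\tau\ell$. The density bound in $\mathcal E$ gives $\Pr(\mathcal E,X'=x,Y'=y)\le e^{r'\ell}\nu(x)\nu(y)$ for all $x,y$. Therefore
\[
\sum_x\nu(x)\,\nu(B_\tau(x))\ge\tfrac14e^{-r'\ell}.
\]
So some $x\in G$ has $Q_\ell(B_\tau(x)\cap G)\ge\frac14e^{-(r'+\delta)\ell}$, which is at least $e^{-r\ell}$ for large $\ell$.
\end{proof}

\paragraph{The universal forecasters.}
Let $\omega=(Q',\tau',r',\delta')$ range over the following countable set. The numbers $\tau',r',\delta'$ are positive rationals. The sampler $Q'$ has positive rational conditionals that depend only on the last $j$ tokens, for some $j$, or on the whole history when it is shorter. Fix weights $c_\omega>0$ with sum one. For each $(\omega,\ell)$ that admits an $\omega$-sparse set, fix one such set $T_{\omega,\ell}$.

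Started at time $s$, each forecaster below predicts the next $\ell$ tokens through the conditionals of a law on $\W^\ell$. It outputs zero afterwards, and whenever that law or conditional is undefined.
\begin{itemize}
\item Forecaster $(\omega,\ell,0)$ uses $Q'_\ell(\cdot\mid T_{\omega,\ell}^c)$ and has weight $c_\omega/(2\ell(\ell+1))$.
\item For $d\ge\ell$, forecaster $(\omega,\ell,d)$ uses $Q'_\ell(\cdot\mid B_{\tau'}(y)\cap T_{\omega,\ell})$, where $y$ is the already emitted $\ell$-block starting at $s-d$. Its weight is $c_\omega\pi_d/(\ell(\ell+1))$.
\end{itemize}
The total weight is at most one.

\paragraph{Proof of (i).}
Choose a rational $\tau'\ge\tau$ and a number $r$ with $a<r<E(\tau')$. Take $\delta$ from Lemma~\ref{lem:sparse} at $(\tau',r)$, and fix $0<\eta<\min\{\delta,r-a\}/3$. By fading memory, some $Q'$ in our countable set has all log-conditionals within $\eta$ of those of $Q$. Choose rationals $r'\in(r-2\eta,r-\eta)$ and $\delta'\in(\delta-2\eta,\delta-\eta)$, and put $\omega=(Q',\tau',r',\delta')$.

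Every $(Q,\tau',r,\delta)$-sparse set is $\omega$-sparse, so $T=T_{\omega,\ell}$ is defined for large $\ell$. By \eqref{eq:qb}, every window $I$ of length $\ell$ satisfies
\[
Q'_\ell(w_I)\,e^{S_I}\ge e^{-\eta\ell-b}.
\]

If $w_I\notin T$, forecaster $(\omega,\ell,0)$ has log-gain at least $(\delta-3\eta)\ell-b$ on $I$. Lemma~\ref{lem:elim} bounds this log-gain by $O(\log\ell)$. So for large $\ell$, every emitted $\ell$-block lies in $T$.

Now suppose $\dist(w_I,w_{I-d})\le\tau\ell$ with $\ell\le d\le n$. Both blocks lie in $T$, so forecaster $(\omega,\ell,d)$ has log-gain at least $(r-3\eta)\ell-b$. Lemma~\ref{lem:elim} bounds it by $\log n+O(\log\ell)=a\ell+o(\ell)$, which is a contradiction for large $\ell$. The distortion bound is Lemma~\ref{lem:elim}(i).

\paragraph{Proof of (ii).}
Choose $r$ with $E(\tau)<r<a$ and take $\delta$ from Lemma~\ref{lem:dense}. Cut a sample from $Q$ into $N=\lfloor n/\ell\rfloor$ consecutive blocks $X_1,\dots,X_N$ of length $\ell$. Define
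\begin{equation}\label{eq:container}
U_i=\W^\ell\setminus\bigcup_{j<i}B_\tau(X_j),\qquad
G_i=\{x\in U_i:Q_\ell(B_\tau(x)\cap U_i)<e^{-r\ell}\}.
\end{equation}
Since $G_i\subseteq U_i$, Lemma~\ref{lem:dense} forces $Q_\ell(G_i)<e^{-\delta\ell}$. The earlier blocks determine $G_i$. By \eqref{eq:qb}, the conditional probability of $X_i\in G_i$ given them is at most $e^{b-\delta\ell}$.

On $F^\tau_{n,\ell}$ we have $X_i\in U_i$ for all $i$. Each index with $X_i\in U_i\setminus G_i$ satisfies $Q_\ell(U_{i+1})\le Q_\ell(U_i)-e^{-r\ell}$. There are therefore at most $e^{r\ell}$ such indices, and $e^{r\ell}\le N/2$ for large $\ell$. Hence $X_i\in G_i$ for at least $N/2$ indices. A union bound over sets of indices gives, for large $\ell$,
\[
Q(F^\tau_{n,\ell})\le2^Ne^{(b-\delta\ell)N/2}\le e^{-\delta n/4}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

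(i) By \eqref{eq:headline}, an approximate repeat at lag $d$ has $\log d\ge(h-V(\tau))\ell-o(\ell)$. For large $\ell$ this exceeds $\log n$.

(ii) By continuity, choose $\tau'\in(0,\tau)$ and $\alpha\in(0,1)$ with
\[
h-V(\tau')<\alpha\big(\log|\W|-V(\tau')\big)<a.
\]
The sampler $Q$ generates consecutive blocks of length $\ell$. The \emph{head} of a block consists of $\ell'=\lceil\alpha\ell\rceil$ independent uniform tokens. The sampler then finds the earlier block whose head is nearest in Hamming distance, breaking ties by position. It copies the remaining $\ell-\ell'$ tokens of that block, independently replacing each with probability $\tau'$ by a uniformly chosen different token. The first block copies a fixed string in the same way.

The entropies $H(q_t)$ are deterministic and have period $\ell$. So every window of length $\ell$ has
\[
H_I=\ell'\log|\W|+(\ell-\ell')V(\tau')\ge h\ell,
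\]
and $Q\in\mathcal Q_\ell$.

Call a block \emph{noisy} if more than $\tau(\ell-\ell')$ of its copied tokens are replaced. By Hoeffding's inequality, this has conditional probability $e^{-\Omega(\ell)}$ given the earlier blocks. On $F^\tau_{n,\ell}$, the head of a block that is not noisy is at distance more than $\tau'\ell'$ from all earlier heads. Otherwise the block would be within $\tau\ell$ of the block it copies.

Apply construction \eqref{eq:container} to the heads, with the uniform law on $\W^{\ell'}$ and tolerance $\tau'$. Use a number $r>\log|\W|-V(\tau')$ with $\alpha r<a$. Of the $N=\lfloor n/\ell\rfloor$ heads, at most $e^{r\ell'}\le N/2$ lie in $U_i\setminus G_i$. So on $F^\tau_{n,\ell}$, at least $N/2$ blocks are noisy or have their head in $G_i$. By Lemma~\ref{lem:dense}, each block has this property with conditional probability at most $e^{-c'\ell}$, for some $c'>0$. Therefore, for large $\ell$,
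\[
Q(F^\tau_{n,\ell})\le2^Ne^{-c'\ell N/2}\le e^{-c'n/4}.
\]
This completes the proof. \qed

\end{document}
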